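# Adversarial Multi-Player Bandits without Collision Information at the Centralized Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial multi-player bandit problem, $m$ players repeatedly choose among $K$ arms, and players who choose the same arm earn nothing. In its hardest variant, each player sees only its own reward, so a collision looks exactly like a bad arm. The best known regret for this variant is $O(m^{3/2}\sqrt{KT}\log^2(KmT))$, while a centralized controller attains $O(\sqrt{mKT})$. We close this gap for all horizons $T$ above a fixed polynomial in $K$. Our algorithm, QuietSync, has regret at most $2\sqrt{2m(K-m)T}+T^{1/2-c}$ for an absolute constant $c>0$. It uses neither collision information nor shared randomness, and the players need no labels and no knowledge of $m$. For $m\le K/2$ and such horizons, the minimax regret is therefore $\Theta(\sqrt{mKT})$.

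## 1. Introduction

Multi-player bandits model devices that share radio channels without a coordinator. Each device picks a channel in each round, and a transmission fails if the channel is bad or another device uses it. A simple device cannot tell these two causes apart. The basic theoretical question is how much such a team loses relative to a controller that chooses all $m$ channels and sees all $m$ outcomes.

Lugosi and Mehrabian (2018) raised the adversarial version of this problem. Bubeck et al. (2020) proved the first sublinear regret bound, $\tilde O(mK^{3/2}T^{1-1/(2m)})$, and conjectured that $\Omega(T^{2/3})$ is unavoidable. Gan (2026) refuted the conjecture with a bound of $O(m^{3/2}\sqrt{KT}\log^2(KmT))$. This still exceeds the centralized bound $2\sqrt{2mKT}$ (Audibert et al., 2014) by a factor of order $m\log^2(KmT)$.

Two obstacles stand in the way of the centralized rate. First, a good policy may change substantially every $\sqrt T$ rounds, and announcing each change through collisions adds to the leading term of the regret. Second, a player who decides for the team sees only a $1/m$ fraction of the feedback, and waiting for the rest makes its decisions stale.

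Our contributions are these:

- We show that one player can steer the marginals of the whole team without collisions, provided that the team agrees on a coarse approximation of them. This agreement can be kept with $o(\sqrt T)$ messages.
- We construct a corrected potential with which that player pays only the variance of the pooled feedback, although the feedback is pooled rarely.
- We prove that the resulting algorithm matches the centralized bound above, including its constant, up to a lower-order term. This determines the minimax regret up to a constant factor when $m\le K/2$ and $T\ge\mathrm{poly}(K)$.

Throughout, $[n]=\{1,\dots,n\}$, logarithms are natural, and floors and inequalities apply to vectors entrywise.

## 2. Background

We first describe the centralized learner that the team imitates. Let $\mathcal P=\{p\in[0,1]^K:\sum_ip_i=m\}$ and $D=\sqrt{m(K-m)}$. We use the potential

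$$F(u)=\max_{p\in\mathcal P}\Big\{\langle p,u\rangle+\sum_i\sqrt{p_i(1-p_i)}\Big\}.$$

Let $f(s)=(s+\sqrt{1+s^2})/2$. The maximizer $p(u)=\nabla F(u)$ is given by $p_i=f'(s_i)$, where $s_i=u_i-\lambda(u)$ and $\lambda(u)$ makes the entries sum to $m$. Put $w_i(u)=\sqrt{1+s_i^2}$ and $h_i(u)=f''(s_i)$. Differentiation gives

$$p_i(1-p_i)=\frac1{4w_i^2},\qquad h_i=\frac1{2w_i^3},\qquad \nabla^2F=\operatorname{diag}(h)-\frac{hh^\top}{\sum_lh_l}.\tag{1}$$

In particular, the off-diagonal entries of $\nabla^2F$ are negative. By Cauchy–Schwarz, $\sum_i\sqrt{p_i(1-p_i)}\le D$. Hence, for every set $S$ of $m$ arms,

$$F(0)=D,\qquad F(u)\ge\sum_{i\in S}u_i,\qquad \sum_i\frac{h_i}{2p_i}\le2D.\tag{2}$$

The centralized learner keeps importance-weighted reward estimates $G$ and plays a set with marginals $p(\eta G)$. By (2), the main terms of its regret bound are $D/\eta+2\eta DT$.

## 3. Multi-Player Bandits without Collision Information

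There are $K$ arms and $m$ players, with $2\le m<K$. An oblivious adversary fixes $r_1,\dots,r_T\in[0,1]^K$. In round $t$, player $j$ pulls an arm $I_t^j$ and observes only

$$X_t^j=r_t(I_t^j)\,\mathbb 1\{I_t^{j'}\ne I_t^j\text{ for all }j'\ne j\}.$$

All players start in round 1 and run the same program, which depends only on $K$ and $T$, with independent private coins. The regret is

$$R(T)=\max_{|S|=m}\sum_{t=1}^T\sum_{i\in S}r_t(i)-\mathbb E\sum_{t=1}^T\sum_{j=1}^mX_t^j.$$

We may assume that the rewards are binary. Indeed, let each player replace its observation by a Bernoulli variable with that mean. At most one player observes each entry $r_t(i)$, so this is equivalent to rounding all entries independently in advance. The rounding preserves the expected reward of the team and of each fixed set.

A *success* of a player is a round in which it observes $1$. The *mass* of round $t$ is $\sigma_t=\sum_ir_t(i)$, and the mass of a set of rounds is the sum of their masses.

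## 4. Algorithm QuietSync

Time is divided into *blocks*, and blocks into *stages*. At the start of a block, the players pool their data. At the start of a stage, each player rounds its own estimate to a randomly shifted grid. The results usually coincide, so a message is needed only near a grid boundary. Within a stage, one player corrects for the rounding.

For a small absolute constant $b>0$, set

$$\eta=(2T)^{-1/2},\quad\gamma=T^{-3/5},\quad\kappa=T^{-1/18},\quad\theta=T^{-1/9},\quad A=T^b.$$

Blocks have $\tau=\lfloor A/\eta\rfloor$ rounds and stages have $\lceil T^{4/9}\rceil$ rounds. The last block, and the last stage of each block, may be shorter.

### 4.1. Signals

Let $\nu=\lceil\log^2T\rceil$, $L=\lceil2K(1+\log KT)\rceil$, and $\Xi=[1/4,3/4]\cap T^{-1}\mathbb Z$. Before round 1, each player draws a private *key* uniformly from $[2^\nu]$. The set $\mathcal W$ of *words* consists of all tuples

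$$(\mathsf{hello},k),\qquad(\mathsf{report},k,\mathcal L,G,\xi),\qquad(\mathsf{cell},k,g),\qquad(\mathsf{play},k),$$

where $k$ is a key, $\mathcal L$ is a set of at most $L+K$ keys, $G,g\in\{0,\dots,T^2\}^K$, and $\xi\in\Xi$. Thus $\log|\mathcal W|=O(K\log^3T)$. Put

$$n=\lceil2K(\log|\mathcal W|+\nu)\rceil,\qquad\rho=4K^2,\qquad\Lambda=2\rho^3n+K.$$

The program contains a fixed table $U:\mathcal W\times[T]\to[0,1)$, which the adversary may know. To *send* a word $W$ in round $t$ is to pull arm $c(W,t)=1+\lfloor KU(W,t)\rfloor$. A player that is sending is said to *signal*.

A *window* is a set of $n$ pairs $(t,i)$ with distinct rounds $t$. A word $W$ *avoids* the window if $c(W,t)\ne i$ for all of these pairs. Within one call of Open or Agree below, at each success from the $n$-th on, a player *hears* every word that avoids the window of its last $n$ successes. A success rules out a collision, so a word that another player sent throughout the window is always heard.

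### 4.2. Blocks and Stages

Each player keeps a vector $G$ of cumulative estimates, initially $0$. It runs Open at the start of each block.

> **Algorithm 1: Open** (for a player with key $k$)
>
> 1. Draw $\xi$ uniformly from $\Xi$.
> 2. Send $(\mathsf{hello},k)$ until success number $\rho n$. At success number $n$, let $\mathcal L$ be the keys of the hello words heard, truncated to $L+K$ keys.
> 3. Send $(\mathsf{report},k,\mathcal L,\lfloor G\rfloor,\xi)$ until success number $2\rho^2n$ of this call.
> 4. Keep this report and every report heard whose list contains $k$. Take their number to be $m$, and number the players by increasing key. Player 1 is the *leader* and the others are *followers*. Record the leader's key $k_1$ and adopt its $\xi$.
> 5. Let $z$ be $\eta/m$ times the sum of the reported vectors. Set $\omega=w(z)$ and $g=0$.

If step 4 yields repeated keys or at least $K$ reports, the player pulls arm 1 for the rest of the block and leaves $G$ unchanged.

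The *state* of a player is $y=z+\eta(G-G^\circ)$, where $G^\circ$ is its value of $G$ at the start of the block. The grid coordinates and the *margin* of a point $u$ are

$$a_i(u)=\frac{u_i-z_i}{\kappa\omega_i}+\xi,\qquad\operatorname{mar}(u)=\min_i\operatorname{dist}(a_i(u),\mathbb Z).$$

At the start of each stage, every player that has completed Open runs Agree.

> **Algorithm 2: Agree**
>
> 1. Set the *cell* $g=\lfloor a(y)\rfloor$.
> 2. Leader: if $\operatorname{mar}(y)\le4\theta$, send $(\mathsf{cell},k_1,g)$ until success number $\rho n$.
> 3. Follower: if $\operatorname{mar}(y)\le2\theta$, send $(\mathsf{hello},k)$ until success number $n$. If exactly one word of the form $(\mathsf{cell},k_1,g')$ is then heard, set $g=g'$.

An unfinished Open is abandoned when the block ends, and an unfinished Agree when the stage ends.

The leader also keeps a vector $V$, where $V_i$ is $1-1/m$ times the sum of the squared increments of $y_i$ in the current block. Its *corrected potential* is

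$$\Psi(y,V)=F(y)-\frac12\sum_iV_i\,\partial_i^2F(y).$$

We write $\nabla\Psi$ for the gradient in $y$. Its entries sum to $m$, because those of $\nabla F$ do so identically. In every round in which it does not signal, a player runs Play.

> **Algorithm 3: Play** (for player $j$ in round $t$)
>
> 1. Let $u_i=z_i+\kappa\omega_ig_i$ and $q_i=(1-\gamma)p_i(u)+\gamma m/K$.
> 2. Leader: let $\hat p_i=(1-\gamma)\partial_i\Psi(y,V)+\gamma m/K$ and $q'=q+m(\hat p-q)$. Reset $q'$ to $q$ unless
> $$|q_i'-q_i|\le\min\{q_i,1-q_i\}/(2K)\quad\text{for all }i.\tag{3}$$
> 3. Sort the arms by decreasing $q_i$, breaking ties by index. In this order, cut $[0,m)$ into half-open intervals of lengths $q_i'$ (leader) or $q_i$ (follower). Let $\pi(i)$ be the length for arm $i$ divided by $m$.
> 4. Pull the arm $I$ whose interval contains $\big(mU((\mathsf{play},k_1),t)+j\big)\bmod m$. Observe $X$ and add $X/\pi(I)$ to $G_I$.

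Always $\pi(i)\ge\gamma/(2K)$. For the horizons we consider, $G$ and $g$ therefore stay in the range allowed in words.

## 5. Analysis

We analyze the algorithm with a random table and fix the table at the end. Two properties explain the bound, and we discuss them before stating it.

### 5.1. Steering without Collisions

**Lemma 1.** *Suppose that all players run Play with distinct numbers $j\in[m]$, the same $q$, and the same uniform table entry, and that (3) holds. Then no collision occurs, and arm $i$ is pulled with probability $\hat p_i$.*

*Proof.* Every arm $l$ that precedes $i$ has $1-q_l\le1-q_i$. By (3), each endpoint of the leader's interval for arm $i$ is therefore within $(1-q_i)/2$ of the followers' endpoint. Both intervals thus lie in one half-open interval of length at most $1$. The points of different players differ by nonzero integers, so at most one player pulls $i$. Each point is uniform on $[0,m)$, so arm $i$ is pulled with probability $(q_i'+(m-1)q_i)/m=\hat p_i$. ∎

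The random placement also ensures that no player occupies a given arm with probability above $1/m$. A signaling player therefore succeeds at a rate proportional to the mass, wherever the adversary puts it. When rewards are scarce a message takes long, but the rounds that it uses still have total mass at most $\Lambda$.

### 5.2. Correct Variance Scaling

The second moments of the leader's estimates are about $m$ times those of the pooled estimates. The correction in $\Psi$ cancels a $1-1/m$ fraction of the second-order term in every round, which leaves the centralized term in (2).

At the end of a block, we replace $\Psi(y,V)$ by the value of $F$ at the pooled state. To second order and in expectation, the correction offsets the leader's excess variance on the diagonal of the Hessian. The pooled estimate also has cross terms between arms, which the leader cannot observe. These terms only help, because reward estimates are nonnegative and the off-diagonal entries in (1) are negative. Lemmas 6 and 7 make both steps precise.

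### 5.3. Regret Bound

**Theorem 2.** *There are absolute constants $b,c,C>0$ with the following property. For every $K$ and $T\ge K^C$, there is a table $U$ such that, for every $2\le m<K$ and every reward sequence, QuietSync satisfies*

$$R(T)\le2\sqrt{2m(K-m)T}+T^{1/2-c}.$$

The proof is in Appendix B. It shows that the players stay synchronized (Lemmas 4 and 5), bounds the growth of the potential in a block (Lemmas 6 and 7), and then fixes the table (Lemma 8). Together with the standard centralized lower bound (Lemma 10), the theorem gives the minimax rate.

**Corollary 3.** *For $2\le m\le K/2$ and $T\ge K^C$, the minimax regret without collision information, shared randomness, labels, or knowledge of $m$ is $\Theta(\sqrt{mKT})$.*

### 5.4. Discussion

For $T\ge K^C$, Theorem 2 improves the bound of Gan (2026) by a factor of order $m\log^2T$, and it drops the assumption of labeled players. For fixed $m$ and $K$, it gives $O(\sqrt T)$ regret with no logarithm. It also applies when collisions are observed, since the players can ignore this information.

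The result has several limits. We have not optimized $c$ and $C$, and we do not improve on Gan's bound for short horizons. The table is obtained by the probabilistic method and hearing enumerates all words, so we make no claim of computational efficiency. The constant $2\sqrt2$ is that of the standard centralized bound and need not be the minimax constant. Finally, we do not claim optimality when $K-m=o(K)$.

The restriction to oblivious adversaries is necessary. Without shared randomness, an adaptive adversary forces linear regret already for $m=2$ and $K=3$ (Bubeck et al., 2020, Proposition 1).

## 6. Related Work

With collision information, Alatur et al. (2020) obtained regret of order $T^{2/3}$ for any number of players, using a leader that learns from its own feedback. Bubeck et al. (2020) obtained $\tilde O(K^2\sqrt T)$ for two players. Communication by forced collisions goes back to Boursier and Perchet (2019). Shi and Shen (2021) used it without collision information, with bounds that depend on how often the adversary blocks the arms.

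The closest work is that of Gan (2026). It shows that players can coordinate from rewards alone, and it removes shared randomness by teaching the followers a private row index of a public table. Our signals use a device of the same kind, and we claim no novelty for cheap communication as such. The improvement comes from the combination of steering, mostly silent agreement, and the corrected potential.

Several other tools are borrowed. Play is based on systematic sampling (Madow, 1949). Random placement, which gives each participant the same share of each slot, is used for players by Alatur et al. (2020) and for ranked items by Zoghi et al. (2017). Bubeck and Budzinski (2020) use random boundaries to coordinate players with similar estimates. Filtering a decoded list with a secret key appears in Langberg (2004). Lemma 8 combines the union bound of Newman (1991) with presampling in the spirit of Unruh (2007).

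## 7. Conclusions

Over polynomially long horizons, anonymous players who cannot sense collisions attain the centralized minimax rate $\sqrt{mKT}$ against any oblivious adversary, for all $m\le K/2$. Coordination contributes only a lower-order term to their regret. It remains open whether this rate holds for all horizons, and whether an explicit polynomial-time strategy attains it.

## References

- P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: The adversarial case. *JMLR*, 2020.
- J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- S. Bubeck and T. Budzinski. Coordination without communication: Optimal regret in two players multi-armed bandits. *COLT*, 2020.
- S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.
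- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- M. Langberg. Private codes or succinct random codes that are (almost) perfect. *FOCS*, 2004.
- T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- G. Lugosi and A. Mehrabian. Multiplayer bandits without observing collision information. arXiv:1808.08416, 2018.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
- I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
- C. Shi and C. Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. *IEEE Journal on Selected Areas in Information Theory*, 2021.
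- D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
- M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári, and Z. Wen. Online learning to rank in stochastic click models. *ICML*, 2017.

## A. Notation

**Constants.** We write $x\lesssim x'$ or $x=O^*(x')$ if $|x|\le A^{O(1)}x'$, where the exponent is absolute and does not depend on $b$. We choose $b\le1/20$ so small that each of the finitely many factors hidden in this way is at most $T^{1/100}$. We then choose $C$ so large that $T\ge K^C$ implies $\Lambda\le\sqrt A$ and that $T$ exceeds all required constants. In particular, $K,\nu,n\le\sqrt A$.

**Rigged tables.** A set of rows of the table is *sparse* if no window is avoided by more than $L$ of the corresponding words. In a *rigged table*, at most $T^{10}$ *rigged* words have arbitrary fixed rows that form a sparse set, and all other entries are independent and uniform. Appendices C and D concern an arbitrary rigged table.

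**Random variables.** Players are numbered by increasing key. The expectation $\mathbb E_t$ conditions on the table columns before $t$ and the private coins drawn up to the start of round $t$. The following quantities are defined from the true data, whether or not the players know them.

| Symbol | Definition |
|---|---|
| $\varepsilon$ | $T^{-1/5}$ |
| $z,\ \omega$ | $\frac\eta m\sum_j\lfloor G^j\rfloor$ at the start of the block, and $w(z)$ |
| $\Delta_t^j,\ \mu_t^j$ | $\eta$ times the increment of $G^j$ in round $t$, and $\mathbb E_t\Delta_t^j$ |
| $y_t^j$ | $z+\sum_{s<t}\Delta_s^j$, summed within the block |
| $x_t$ | $z+\eta\sum_{s<t}r_s$, summed within the block |
| $V_t(i)$ | $(1-1/m)\sum_{s<t}\Delta_s^1(i)^2$, summed within the block |
| $\mathcal B$ | The box $\{u:-\kappa\omega_i\le u_i-z_i\le A+\kappa\omega_i\text{ for all }i\}$ |

A round is *clean* if no player signals, and *dirty* otherwise. It is *regular* if every player that has left Open holds exactly the $m$ true reports of the block. It is *safe* if it is regular and every playing player has

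$$\pi_t^j(i)\ge A^{-3}\max\{\gamma,\omega_i^{-2}\}\quad\text{for all }i.$$

All of these properties are determined at the start of the round.

An event is *negligible* if its probability is at most $T^{O(1)}2^{-\nu}$. All variables that we integrate are bounded by $T^{O(1)}$. An inequality that holds outside a negligible event thus holds in expectation up to a superpolynomially small error, which we absorb in the $O^*$ terms.

## B. Proof of Theorem 2

Fix a rigged table. Let $J=O(\sqrt T/A)$ be the number of blocks and $Q_{\rm all}$ the total mass of dirty rounds.

For a stage that starts in round $s$, the vectors $x_s$, $z$, and $\omega$ are independent of the leader's shift in that block. Hence $\mathbb P(\operatorname{mar}(x_s)\le5\theta)=O(K\theta)$. There are at most $T^{5/9}+J$ stages, so Lemma 5(a) and (c) give

$$\mathbb EQ_{\rm all}\le\Lambda J+O^*(\theta T^{5/9})=O(T^{1/2-b/2})+O^*(T^{4/9}).\tag{4}$$

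Consider a block of length $\tau'$, with dirty mass $Q$ and team reward $Y$. Let $\bar y$ be the average final state of the players, and let $z'$ be the value of $\frac\eta m\sum_j\lfloor G^j\rfloor$ at the end of the block. Then $\|z'-\bar y\|_\infty\le\eta$, so $F(z')\le F(\bar y)+\eta m$. By Lemmas 6 and 7,

$$\mathbb E[F(z')-F(z)]\le\eta\,\mathbb E[Y+3Q]+\tau'(2\eta^2D+\eta\gamma m)+\eta m+O^*(\varepsilon^3+\kappa\eta^2\tau').$$

We sum this over the blocks. The initial potential is $D$. By (2), and because the estimates are unbiased in clean rounds (Lemma 5), the expected final potential is at least

$$\eta\Big(\max_{|S|=m}\sum_t\sum_{i\in S}r_t(i)-\mathbb EQ_{\rm all}-m\Big).$$

Dividing by $\eta$ gives

$$R(T)\le\frac D\eta+2\eta DT+4\,\mathbb EQ_{\rm all}+m(J+1)+\gamma mT+O^*\Big(\frac{J\varepsilon^3}\eta+\kappa\eta T\Big).$$

The first two terms sum to $2D\sqrt{2T}$. Moreover, $\gamma mT$ and $J\varepsilon^3/\eta$ are $O^*(T^{2/5})$, and $\kappa\eta T\le T^{4/9}$. With (4), all remaining terms sum to $O(T^{1/2-b/2})$, uniformly over rigged tables. Lemma 8 fixes the table at an additive cost of $3$. The theorem follows with $c=b/4$. ∎

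## C. The Good Event

**Lemma 4.** *The following statements hold outside a negligible event.*

- **E1.** *The keys are distinct, and none of them occurs in a rigged word.*
- **E2.** *Every unrigged word that is heard was used to choose an arm in some round of the window.*
- **E3.** *Let $v\in\{n,\rho n,2\rho^2n\}$. A player that signals throughout an interval of regular rounds with mass at least $\rho v$ has at least $v$ successes in it.*
- **E4.** *For every block and all $j,i,t$, the sums over the safe rounds $s<t$ of the block satisfy*
$$\sum_s\big(\Delta_s^j(i)-\mu_s^j(i)\big)=O^*(\varepsilon\omega_i),\qquad\sum_s\Delta_s^j(i)^2\lesssim\varepsilon^2\omega_i^2.$$

*Proof.* **E1.** The rigged words contain $T^{O(1)}$ keys, so a union bound applies. From now on, condition on keys that satisfy E1. Every word sent contains the sender's key, so different players send different, unrigged words.

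**E2.** Fix an unrigged word $W$, a player, and a starting round. In a round in which nobody uses $W$, the arm $c(W,t)$ is uniform given the past and the current actions. The probability that the player's next $n$ successes all fall in such rounds and are avoided by $W$ is therefore at most $(1-1/K)^n$. A union bound finishes the argument, because

$$|\mathcal W|(1-1/K)^n\le e^{-n/(2K)}\le e^{-\nu}.\tag{5}$$

**E3.** In a regular round, the arm of a signaling player is uniform and independent of the other actions. Each other player pulls a given arm with probability at most $1/m$, since $q_i,q_i'\le1$ and $K>m$. That arm is thus free with probability at least $1/m$, and the conditional success probability is at least $\sigma_t/K^2$.

Let $N$ count the player's successes from the start of the interval. As long as the player signals and the rounds are regular, $\exp(-N+(1-1/e)\sum_t\sigma_t/K^2)$ is a supermartingale. The failure probability for a fixed player and interval is at most $\exp(v-4(1-1/e)v)\le e^{-n}$. Take a union bound.

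**E4.** A signaling player has $\Delta_t^j=0$. In a regular round, the arm of a playing player has law $\pi_t^j$. Therefore

$$0\le\mu_t^j\le\eta r_t,\qquad\mathbb E_t\Delta_t^j(i)^2\le\eta^2r_t(i)/\pi_t^j(i),\tag{6}$$

and both upper bounds are equalities if collisions are impossible. In a safe round, $\pi_t^j(i)\ge A^{-3}\sqrt\gamma/\omega_i$ and $\pi_t^j(i)\ge A^{-3}\omega_i^{-2}$. Since $\eta/\sqrt\gamma\le\varepsilon$,

$$\Delta_t^j(i)\lesssim\varepsilon\omega_i,\qquad\mathbb E_t\Delta_t^j(i)^2\lesssim\eta^2r_t(i)\,\omega_i^2.\tag{7}$$

By the inequality of Freedman (1975), a martingale with increments bounded by $\beta$ and total conditional variance at most $v$ stays within $O(\sqrt{v\nu}+\beta\nu)$ of its start, except with probability $2e^{-\nu}$. Note that $\eta^2\tau\lesssim\varepsilon^2$. For the centered variables $\Delta_t^j(i)/\omega_i$ in safe rounds, we have $\beta\lesssim\varepsilon$ and $v\lesssim\varepsilon^2$. For the centered variables $\Delta_t^j(i)^2/\omega_i^2$, we have $\beta\lesssim\varepsilon^2$ and $v\lesssim\varepsilon^4$, and the conditional means sum to $O^*(\varepsilon^2)$. Both claims follow. ∎

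**Lemma 5.** *Under E1–E4, the following hold in every block.*

**(a)** *All rounds are regular. The rounds in which some player runs Open have mass at most $\Lambda$. In each stage, so do the rounds in which some player signals in Agree.*

**(b)** *At all times, including the end of the block, $y_t^j(i)-x_t(i)=O^*(\varepsilon\omega_i)$ and $V_t(i)\lesssim\varepsilon^2\omega_i^2$.*

**(c)** *In a stage that starts in round $s$, a player signals in Agree only if $\operatorname{mar}(x_s)\le5\theta$.*

**(d)** *All rounds are safe, and all playing players use the same $q$. Whenever the leader plays, (3) holds without a reset, $\nabla\Psi\in[0,1]^K$, and*

$$q_i'=(1+O^*(\kappa))\,q_i,\qquad q_i'\ge(1-O^*(\kappa))\,p_i(y_t^1).$$

*In particular, by Lemma 1, clean rounds have no collisions and satisfy $\mu_t^j=\eta r_t$ for all $j$.*

*Proof.* Let $t(v)$ be the first round by whose end the block has accumulated mass $v$. The accumulated mass is then below $v+K$, and no player can have $v$ successes before that round. If the block ends earlier, the argument below simply stops there.

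All players send hello words through round $t(\rho n)$, and by E3 each has $n$ successes by then. Each player thus hears all other keys. By E2 and sparsity, it hears at most $L+m$ hello words, so no list is truncated.

Nobody leaves Open before the end of round $t(2\rho^2n)$. By E3, everybody has finished step 2 by round $t(\rho^2n)$. The rounds between these two have mass at least $\rho^2n-K\ge\rho n$. Each player therefore has $n$ successes in them, and hears and keeps all true reports.

A report that a player keeps contains its key. It is unrigged by E1, and so it is a true report by E2. Hence all rounds are regular. By E3, everybody leaves Open by round $t(2\rho^3n)$, and signaling in Agree ends before the stage has accumulated mass $\rho^2n+K$. This proves (a).

We prove (b)–(d) by induction on $t$. Suppose that (d) holds before round $t$. Then $y_t^j-x_t$ is the martingale in E4 minus the drift $\sum_{s<t}(\eta r_s-\mu_s^j)$. Only dirty rounds contribute to the drift. By (a), each of its entries is at most $\eta\Lambda(\tau T^{-4/9}+2)\lesssim T^{-4/9}$. This gives (b) at time $t$, with a hidden factor that does not depend on $t$. Since $\kappa\theta=T^{-1/6}$, it follows that

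$$\|a(y_t^j)-a(x_t)\|_\infty\le\theta\quad\text{for all }j.\tag{8}$$

Let $s\le t$ be the first round of the current stage. There are two cases.

*Some player is still in Open in round $s$.* Then $|a_i(x_s)-\xi|\le\eta\Lambda/\kappa\le\theta$ for all $i$. By (8), every state has cell $0$ and margin at least $1/4-2\theta>4\theta$. Nobody signals in Agree, and every playing player uses $g=0$.

*All players have left Open.* By (8), the grid coordinates of any two states differ by at most $2\theta$. A follower that does not signal thus has the leader's cell. If a follower signals, so does the leader, and if the leader signals then $\operatorname{mar}(x_s)\le5\theta$. The leader keeps sending at least until the stage has accumulated mass $\rho n$. By E3, a signaling follower has its $n$-th success by then and hears the leader's word. By E1 and E2, it hears no other cell word with key $k_1$.

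This proves (c). In both cases, all playing players use $g=\lfloor a(y_s^1)\rfloor$, and hence the same $u$ and $q$. We have $|u_i-x_s(i)|\le(3/4+\theta)\kappa\omega_i$, so $u\in\mathcal B$. Lemma 9 gives

$$\min\{q_i,1-q_i\}\ge\frac1{128A^2\omega_i^2}.$$

Together with $\pi_t^j(i)\ge q_i/(2m)\ge\gamma/(2K)$, this shows that round $t$ is safe.

Finally, $\|x_t-x_s\|_\infty\le2\kappa$, so $y_t^1(i)-u_i=O^*(\kappa\omega_i)$. By Lemma 9 and (b),

$$p_i(y_t^1)-p_i(u)=O^*(\kappa\omega_i^{-2}),\qquad\partial_i\Psi(y_t^1,V_t)-p_i(y_t^1)=O^*(\varepsilon^2\omega_i^{-2}).$$

Both errors are $O^*(\kappa)\min\{p_i(u),1-p_i(u)\}$, again by Lemma 9. The remaining claims in (d) follow. ∎

## D. The Potential in Individual Blocks

Fix a block of length $\tau'$, with dirty mass $Q$ and team reward $Y$. Let $x$, $y$, and $V$ be the final values of $x_t$, $y_t^1$, and $V_t$. A bar denotes the average over the players. Pointwise statements below hold under E1–E4, and all Taylor expansions take place in $\mathcal B$.

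**Lemma 6.** $\ \mathbb E[\Psi(y,V)-F(z)]\le\eta\,\mathbb E[Y+Q]+\tau'\big(2\eta^2D+\eta\gamma m+O^*(\kappa\eta^2)\big)$.

*Proof.* Let $\Psi_t=\Psi(y_t^1,V_t)$. This process starts at $F(z)$ and changes only when the leader plays. In such a round, $\Delta_t^1=de_i$ for some arm $i$ and $0\le d\lesssim\varepsilon\omega_i$. Then

$$\Psi_{t+1}-\Psi_t=\Psi(y_{t+1}^1,V_t)-\Psi(y_t^1,V_t)-\Big(1-\frac1m\Big)\frac{d^2}2\,\partial_i^2F(y_{t+1}^1).$$

By Lemmas 5(b) and 9, both $\partial_i^2\Psi(\cdot,V_t)$ and $\partial_i^2F$ equal $\partial_i^2F(y_t^1)+O^*(\varepsilon\omega_i^{-2})$ on the segment from $y_t^1$ to $y_{t+1}^1$. Taylor's theorem and $\partial_i^2F\le h_i$ give

$$\Psi_{t+1}-\Psi_t\le\langle\nabla\Psi(y_t^1,V_t),\Delta_t^1\rangle+\sum_i\Delta_t^1(i)^2\Big(\frac{h_i(y_t^1)}{2m}+O^*(\varepsilon\omega_i^{-2})\Big).$$

Recall that $\pi_t^1=q'/m$. By (6), (7), Lemma 5(d), and (2), the conditional mean of the last sum is at most

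$$\eta^2\sum_i\frac{h_i(y_t^1)}{2q_i'}+O^*(\varepsilon\eta^2)\le2\eta^2D+O^*(\kappa\eta^2).$$

The conditional mean of the linear term is at most $\eta\langle\nabla\Psi,r_t\rangle$. In a dirty round, this is at most $\eta\sigma_t$. In a clean round, Lemma 1 shows that the team's conditional mean reward is $\langle\hat p,r_t\rangle\ge\langle\nabla\Psi,r_t\rangle-\gamma m$. Sum over the block. ∎

**Lemma 7.** $\ \mathbb E[F(\bar y)-\Psi(y,V)]\le2\eta\,\mathbb EQ+O^*(\varepsilon^3+\kappa\eta^2\tau')$.

*Proof.* The adversary is oblivious and the block ends in a fixed round. Therefore $x$ and $H=\nabla^2F(x)$ are determined at the start of the block. Let

$$N=\sum_t(\Delta_t^1-\mu_t^1),\qquad\bar N=\sum_t(\bar\Delta_t-\bar\mu_t).$$

By (6) and Lemma 5, $\bar y\le x+\bar N$ and $\|x+N-y\|_1\le\eta Q$. Since $\nabla F\in[0,1]^K$,

$$F(\bar y)\le F(x+\bar N),\qquad F(y)\ge F(x+N)-\eta Q.$$

The $i$-th entries of $N$, $\bar N$, and $y-x$ are $O^*(\varepsilon\omega_i)$, and $V_i\lesssim\varepsilon^2\omega_i^2$. Expanding around $x$ with Lemma 9, we get

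$$\Psi(y,V)-F(\bar y)\ge\langle p(x),N-\bar N\rangle+\frac12\Big(N^\top HN-\sum_iH_{ii}V_i-\bar N^\top H\bar N\Big)-\eta Q-O^*(\varepsilon^3).$$

The linear term has mean zero. Martingale increments are orthogonal, and $\Delta_t^1$ has at most one nonzero entry. The expression in parentheses therefore has the same mean as $\sum_t\beta_t$, where

$$\beta_t=\frac1m\sum_iH_{ii}\,\mathbb E_t\Delta_t^1(i)^2-\mathbb E_t[\bar\Delta_t^\top H\bar\Delta_t]-(\mu_t^1)^\top H\mu_t^1+\bar\mu_t^\top H\bar\mu_t.$$

The vector $\bar\Delta_t$ is nonnegative, the off-diagonal entries of $H$ are negative, and at most one player is rewarded on each arm. Hence

$$\bar\Delta_t^\top H\bar\Delta_t\le\sum_iH_{ii}\bar\Delta_t(i)^2=\frac1{m^2}\sum_{i,j}H_{ii}\Delta_t^j(i)^2,$$

and consequently

$$\beta_t\ge\frac1{m^2}\sum_{i,j}H_{ii}\big(\mathbb E_t\Delta_t^1(i)^2-\mathbb E_t\Delta_t^j(i)^2\big)-(\mu_t^1)^\top H\mu_t^1+\bar\mu_t^\top H\bar\mu_t.$$

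By (7) and Lemma 9, $H_{ii}\mathbb E_t\Delta_t^j(i)^2\lesssim\eta^2r_t(i)$.

In a clean round, $\mu_t^1=\bar\mu_t$, so the last two terms cancel. The second moments equal $\eta^2r_t(i)/\pi_t^j(i)$, and by Lemma 5(d) they agree across players up to a factor $1+O^*(\kappa)$. Thus $\beta_t\ge-O^*(\kappa\eta^2)$.

In a dirty round, the whole right-hand side is $O^*(\eta^2\sigma_t)$, so $\beta_t\ge-\eta\sigma_t$. Summing over the block proves the claim. ∎

## E. Fixing the Table

**Lemma 8.** *Suppose that the regret with $m$ players is at most $R_m\ge0$ for every rigged table and every binary reward sequence. Then there is a fixed table for which it is at most $R_m+3$, for all $m$ and all binary reward sequences.*

*Proof.* Draw all entries of the table independently and uniformly. There are at most $(KT)^n$ windows. By (5), the table fails to be sparse with probability at most $(KT)^ne^{-nL/(2K)}\le e^{-n}$.

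Fix $m$ and a reward sequence. Run the algorithm $T^7$ times on this table, with fresh private coins. After each run, reveal its coins and the entire row of every word that was heard or used to choose an arm.

The revealed data determine the past runs, and so also their at most $mT^8$ windows. The only information that they give about the other rows is that none of them avoids any of these windows. By (5), this condition excludes a negligible event. The conditional joint law of the unrevealed rows is thus within negligible total variation distance of the uniform law.

If the revealed rows are sparse, there are at most $mT^8(L+1)\le T^{10}$ of them. They can then serve as the rigged rows, and so the next run has conditional expected regret at most $R_m+1$.

Let $Z_a$ be the realized regret of run $a$ if the rows revealed before it are sparse, and $0$ otherwise. Since $|Z_a|\le T^2$, the Azuma–Hoeffding inequality shows that the average of the $Z_a$ exceeds $R_m+2$ with probability at most $e^{-T^3/2}$.

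Now condition instead on a sparse table whose expected regret exceeds $R_m+3$. The runs are then i.i.d., and by Hoeffding's inequality their average exceeds $R_m+2$ with probability at least $1/2$. Such tables therefore have probability at most $2e^{-T^3/2}$. There are at most $K2^{KT}$ choices of $m$ and the rewards, and $e^{-n}+2K2^{KT}e^{-T^3/2}<1$. The required table exists. ∎

## F. Technical Lemmas

**Lemma 9.** *For every $u\in\mathcal B$, every arm $i$, and every multi-index $\alpha$ with $1\le|\alpha|\le3$,*

$$\min\{p_i(u),1-p_i(u)\}\ge\frac1{64A^2\omega_i^2},\qquad|\partial^\alpha p_i(u)|\lesssim\omega_i^{-2}\prod_l\omega_l^{-\alpha_l}.$$

*Proof.* Write $w=w(u)$, $w^{-\alpha}=\prod_lw_l^{-\alpha_l}$, and $h_\Sigma=\sum_lh_l$. Implicit differentiation gives $\partial_l\lambda=h_l/h_\Sigma$ and $\partial_ls_i=\mathbb 1\{i=l\}-h_l/h_\Sigma$. By (1),

$$h_l/h_\Sigma\le\big(\min_{i'}w_{i'}/w_l\big)^3\le w_i/w_l.$$

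Thus $|\partial_ls_i|\le w_i/w_l$.

Suppose that $\partial^\alpha s_i=O(w_iw^{-\alpha})$ for all $i$ and all orders from $1$ to $k$. For $d\ge2$, we have $f^{(d)}(s_i)=O(w_i^{-d-1})$. For the same orders, the chain rule gives

$$\partial^\alpha p_i=O(w_i^{-2}w^{-\alpha}),\qquad\partial^\alpha h_i=O(h_iw^{-\alpha}).$$

By the quotient rule, $\partial^\alpha(h_l/h_\Sigma)=O((h_l/h_\Sigma)w^{-\alpha})$, which extends the assumption to order $k+1$. By induction, the displayed bounds hold for all orders up to $3$.

In view of (1), it remains to show that $w_i(u)/\omega_i\in[1/(4A),4A]$. Write $u=x'+e$, where $x'-z\in[0,A]^K$ and $|e_l|\le\kappa\omega_l$. The gradient of $\lambda$ is a probability vector, so $|s_i(x')-s_i(z)|\le A$. Since $w_i\ge1$, it follows that $w_i(x')/\omega_i\in[1/(2A),2A]$.

Next, $|\partial_l\log w_i|\le1/w_l$. Along the segment from $x'$ to $u$, the derivative of $\log w_i$ is therefore at most $4AK\kappa<\log2$ in absolute value, as long as all $w_l$ are within a factor $2$ of $w_l(x')$. By continuity, they stay within this factor on the whole segment. ∎

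The next bound is standard; see Lattimore et al. (2018, Theorem 2) for the case where $K/m$ is an integer of at least $8$. We include a proof that covers all $2\le m\le K/2$.

**Lemma 10.** *If $2\le m\le K/2$ and $T\ge K$, every strategy has $R(T)\ge\sqrt{mKT}/280$ on some reward sequence.*

*Proof.* A centralized learner that pulls and observes $m$ distinct arms per round can simulate the team and earn at least as much. It suffices to consider such a learner.

Make each arm *good* independently with probability $\beta=m/K\le1/2$. Rewards are independent Bernoulli variables, with mean $1/2+\delta$ on good arms and $1/2$ on the others, where $\delta=\frac1{14}\sqrt{K/(2mT)}\le1/4$.

Let $n_i^+$ and $n_i^-$ be the expected numbers of pulls of arm $i$, given that it is good and that it is not. The KL divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\delta)$ is at most $4\delta^2$. The chain rule and Pinsker's inequality give $n_i^+-n_i^-\le T\delta\sqrt{2n_i^-}$. Also, $\sum_i(\beta n_i^++(1-\beta)n_i^-)=mT$. By Cauchy–Schwarz, the expected number of pulls of good arms is

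$$\beta\sum_in_i^+=\beta mT+\beta(1-\beta)\sum_i(n_i^+-n_i^-)\le mT\Big(\frac12+\delta\sqrt{\frac{2mT}K}\Big)=\frac8{14}mT.$$

The number $Z$ of good arms has mean $m$ and variance at most $m$. Hence

$$\mathbb E\min\{m,Z\}=m-\tfrac12\mathbb E|Z-m|\ge m-\tfrac12\sqrt m\ge\tfrac9{14}m.$$

The expected regret is at least $\delta mT/14\ge\sqrt{mKT}/280$. ∎
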